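# LAGRANGE MULTIPLIERS FOR ANALYTIC SEMI-INFINITE EQUALITY CONSTRAINTS: LINEAR INDEPENDENCE OR HIDDEN LINEARITY

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a real analytic family of constraint functions $h_t(x)$, where $x$ ranges over a domain in $\mathbb R^n$, $n\ge3$, and $t$ over an interval or a domain in $\mathb R^p$. At each point the gradients are assumed to be nonzero, to span $\mathbb R^n$, and to be nonparallel for distinct nearby indices. We prove that the multiplier rule holds for all subsystems and all right-hand sides in exactly two cases. Either any $n$ gradients are linearly independent, apart from repeated constraints, or a local change of variables makes all the $h_t$ pseudoaffine. The same alternative characterizes local sufficiency of the Karush-Kuhn-Tucker conditions for the multiobjective problems formed from the family.

**Key words:** *semi-infinite programming, multiobjective optimization, constraint qualification, pseudoaffine function, Haar condition, three-web*

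**Mathematics Subject Classification:** *90C34, 90C46, 53A60, 41A50*

## 1 Introduction

More than $n$ equations in $n$ unknowns have dependent gradients, so Lagrange's theorem does not apply to them. For one system at one point, the weakest substitute for independence is a condition on the tangent cone [10]. The conditions that can be checked directly, such as constant rank [11], are only sufficient.

Kanzi and Nobakhtian [12] obtained Karush-Kuhn-Tucker (KKT) conditions for multiobjective problems with infinitely many mixed constraints under two qualifications. In the first, the equalities are infine, which in their sense means affine when it is required at every point. In the second they are independent, and then there are at most $n$ of them [12, Remark 3.5]. This raises the question whether an infinite family of equalities can admit multipliers for some third reason.

We answer it for analytic families $(h_t)_{t\in T}$ when, as in the affine case, the subsystem and the right-hand side may be chosen freely. The problems are

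$$
\begin{array}{lll}
\text{(P)}&\min\ \big(f_1(x),\dots,f_m(x)\big)&\\
\text{s.t.}&g_j(x)\le a_j,& j\in J,\\
&h_t(x)=b_t,& t\in T_0 .
\end{array}
$$

Here the $f_i$ are locally Lipschitz, $T_0\subseteq T$ is arbitrary, $J$ is finite, and each $g_j$ is one of the functions $\pm h_t$.

Under the nondegeneracy assumptions (H1) and (H2) below, there is no third reason. If multipliers always exist, then **a single linear dependence among $n$ pairwise nonparallel gradients, at a single point, makes the whole family pseudoaffine in suitable coordinates near every point** (Theorems 3.2 and 3.3). The delicate case is that of an index interval. There may then be only one redundant equation to work with, and nonlinearizable families without redundancy do exist (Example 3.6).

Pseudoaffine functions were studied in [6, 14], and extensions with a kernel in place of $y-x$ in [4, 15]. For our families these extensions, with a common kernel, also fall under the two alternatives. So do the families for which Chebyshev approximation has no spurious local minima, in the sense of Corollary 4.4. This matches the two classical types of examples in that theory, Haar-type and generalized rational families [5]. We know of no earlier converse of this kind for an index interval.

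The proof leads to a transversally geodesic three-web on a four-dimensional manifold. By a criterion of Akivis such a web is linearizable if it is also isoclinic, and Botsu proved isoclinicity for hexagonal webs; see [2, 3]. Our main step, Proposition 3.5, obtains it without hexagonality for the webs that arise here. Its first and last steps are standard web computations. The use of polynomial integrals was suggested by work on fibrations near rational curves [9]. The final passage to flatness follows Cartan's axiom of planes. Nothing is claimed for constraints that are not analytic.

Section 2 collects the tools. Section 3 proves the classification and gives examples. Section 4 treats sufficiency, global coordinates and approximation.

## 2 Notations and Preliminaries

Throughout, $X\subseteq\mathbb R^n$ and $T\subseteq\mathbb R^p$ are nonempty connected open sets, $n\ge3$, $p\ge1$, and $h:X\times T\to\mathbb R$ is real analytic. Put $h_t=h(\cdot,t)$ and $\gamma_x(t)=\nabla h_t(x)$. For every $x\in X$ we assume:

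**(H1)** The vectors $\gamma_x(t)$, $t\in T$, are nonzero and span $\mathbb R^n$.

**(H2)** Each index has a neighborhood in which distinct indices give nonparallel vectors $\gamma_x(t)$.

A feasible point $\hat x$ of (P) is *(locally) weakly efficient* if no (nearby) feasible point improves all objectives strictly. It is a *KKT point* if, for some $\alpha_i\ge0$ with $\sum\alpha_i=1$,

$$
0\in\sum_i\alpha_i\partial^cf_i(\hat x)+K(\hat x),\qquad
K(\hat x):=\operatorname{cone}\{\nabla g_j(\hat x)\mid g_j(\hat x)=a_j\}+\operatorname{span}\gamma_{\hat x}(T_0),
$$

where $\partial^c$ is the Clarke subdifferential [7].

**Definition 2.1.** A function $\varphi$ on a convex open set is *pseudoaffine* if $\varphi$ and $-\varphi$ are pseudoconvex.

For analytic $\varphi$ without critical points, this holds if and only if the level sets are locally hyperplanes, and then

$$
\operatorname{sign}\big(\varphi(y)-\varphi(x)\big)=\operatorname{sign}\langle\nabla\varphi(x),y-x\rangle .\tag{2.1}
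$$

Indeed, either property makes $\varphi$ constant on each segment along which its derivative vanishes somewhere.

We write the geodesic equation of a torsion-free connection as $x''+\Gamma_x(x',x')=0$ and its curvature as $R$.

**Theorem 2.2** (Weyl; see [8]). *An analytic torsion-free connection in dimension $n\ge3$ has local analytic coordinates in which its geodesics are straight if and only if its projective curvature vanishes, that is, $R(v,\eta)\eta\wedge v\wedge\eta=0$ for all $v,\eta$.*

**Lemma 2.3.** *Let $\gamma$ be an analytic curve on an open interval whose values span $\mathbb R^d$, $d\ge2$.*

(i) *If $k_1+\dots+k_r\le d$, the vectors $\gamma^{(j)}(t_i)$, $0\le j<k_i$, are independent for an open dense set of $(t_1,\dots,t_r)$.*

(ii) *For all $\eta$ in some nonempty open set, $\eta^\perp$ is spanned by values of $\gamma$.*

*Proof.* The Wronskian is nonzero at some point. By Rolle's theorem, no function $\langle\gamma,\eta\rangle$ with $\eta\ne0$ has $d$ zeros, counted with multiplicity, in a small interval about that point. This gives (i) for distinct points of the interval, and analyticity does the rest. For (ii), choose $\eta$ orthogonal to $\gamma$ at $d-1$ points of the interval. These zeros are simple, so they persist when $\eta$ is perturbed. □

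Every finite subset of $T$ lies on an immersed analytic curve in $T$, by polynomial approximation with interpolation. By (H1), Lemma 2.3 therefore applies to $\gamma_x$ along a suitable curve.

Let $\theta_0,\theta_1$ be pointwise independent analytic 1-forms on a disc in $\mathbb R^2$. Put $\theta=\theta_0+u\theta_1$, where $u$ is an indeterminate. An *integral* is a polynomial $U$ in $u$, with analytic coefficients, such that $dU\wedge\theta=0$. Here $d$ acts on the coefficients only. Equivalently, $dU=g\theta$ for a polynomial $g$ of lower degree. The next lemma is of Lüroth type.

**Lemma 2.4.** *Let $C$ and $N$ be integrals with $dC\ne0$. On some smaller disc there is an integral $z$, of degree $\delta\ge1$ and with nonconstant leading coefficient, such that $C,N\in\mathbb R[u,z]$. Moreover,*

$$
\deg\sum_j a_j(u)z^j=\max_j(\deg a_j+j\delta)\qquad(a_j\in\mathbb R[u]).\tag{2.2}
$$

*Proof.* Choose coordinates $(a,b)$ centered at a point where $\theta=da+u\,db$. The lowest Taylor term of an integral of degree at most $r$ has the form $(a+ub)^j\pi(u)$ with $\deg\pi\le r-j$. So these integrals form a space of dimension at most $(r+1)(r+2)/2$. Counting monomials shows that any three integrals are algebraically dependent over $\mathbb R$. Thus, on any subdisc, every integral is algebraic over $\mathbb K(C)$, where $\mathbb K=\mathbb R(u)$.

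Let $\mathcal B$ be the integral closure of $\mathbb K[C,N]$ in $\mathbb E=\mathbb K(C,N)$. An element of $\mathbb E$ algebraic over $\mathbb K$ is killed by $d$ and so lies in $\mathbb K$. Hence $\mathcal B$ is the coordinate ring of a smooth, geometrically connected affine curve over $\mathbb K$.

Let $\mathbb M$ be the fraction field of the analytic functions on the disc. The localization of $\mathbb M[u]$ at $\mathbb R[u]\setminus\{0\}$ is integrally closed, so it contains $\mathcal B$. Pass to a disc that avoids the poles of finitely many generators of $\mathcal B$. Then each element of $\mathcal B$ is an integral divided by an element of $\mathbb R[u]$.

If $U,V\in\mathcal B$ are integrals, then $U\,dV$ is closed, since $dU$ and $dV$ are multiples of $\theta$. Its coefficientwise primitive is an integral, hence algebraic over $\mathbb E$. The normalized trace of this primitive is a primitive in $\mathbb E$. So every regular differential on the affine curve is exact.

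Let the completed curve have genus $g_0$ and $s$ geometric points at infinity. The differentials with at most simple poles, all at infinity, form a space of dimension $g_0+s-1$, and none of them is exact except $0$. Therefore $g_0=0$ and $s=1$, that is, $\mathcal B=\mathbb K[z]$.

Clear the denominator of $z$, subtract its value at one point of the disc, and remove all its factors in $\mathbb R[u]$. Now the leading coefficient of $z$ is nonconstant, and so is $z(u_0)$ for every $u_0\in\mathbb C$. A nonconstant analytic function satisfies no polynomial equation over $\mathbb C$. So in a sum $\sum a_jz^j$ with $a_j\in\mathbb K$, the poles of highest order cannot cancel, either at a finite $u_0$ or at infinity. This gives $C,N\in\mathbb R[u,z]$ and (2.2). Finally $\delta\ge1$, because integrals of degree $0$ are constant. □

## 3 Necessary Conditions

**Definition 3.1.** We consider two properties of the family.

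**(I)** At every $x$, any $n$ pairwise nonparallel gradients are independent, and two functions with parallel gradients have the same level set through $x$, near $x$.

**(II)** Every point has a neighborhood with an analytic diffeomorphism $\phi$ onto a convex open set such that all the functions $h_t\circ\phi^{-1}$ are pseudoaffine.

**Theorem 3.2.** *For an analytic family satisfying* (H1) *and* (H2), *the following are equivalent.*

(a) *Every local minimizer of a linear function subject to at most $n$ equations $h_t(x)=b_t$ is a KKT point.*

(b) *Every locally weakly efficient point of every problem* (P) *is a KKT point.*

(c) *The family satisfies* (I) *or* (II).

If $\gamma_x(t_1),\dots,\gamma_x(t_{n-1})$ are independent, the common level set of $h_{t_1},\dots,h_{t_{n-1}}$ is a curve near $x$. We call it a *line*. Consider the following property.

**(L)** If a line has tangent $\eta$ at $x$ and $\langle\gamma_x(t),\eta\rangle=0$, then $h_t$ is constant on the line near $x$.

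Let **(L₀)** be the same requirement for *simple* zeros only, that is, when $\nabla_t\langle\gamma_x(t),\eta\rangle\ne0$. Theorem 3.2 rests on the next result.

**Theorem 3.3.** *Let an analytic family satisfy* (H1), (H2) *and* (L₀). *If some $n$ pairwise nonparallel gradients are dependent at some point, then* (II) *holds.*

We first put the dependence in general position.

**Lemma 3.4.** *Let $\gamma$ be a nonvanishing analytic curve spanning $\mathbb R^n$, with nonparallel values at distinct nearby parameters. Suppose that some $n$ pairwise nonparallel values are dependent. Then some function $\langle\gamma,\eta\rangle$ has simple zeros $t_1,\dots,t_n$ such that:*

(i) *any $n-1$ of the $\gamma(t_i)$ are independent;*

(ii) *for each $i$, the vectors $\gamma(t_i),\gamma'(t_i),\gamma''(t_i)$ together with any $n-3$ of the other $\gamma(t_j)$ are independent.*

*Proof.* Complete a minimal dependent subset of the given values to $n$ pairwise nonparallel values spanning a hyperplane $\eta^\perp$. Suppose $\langle\gamma,\eta\rangle$ does not change sign at one of these points. Include that point in an independent set of $n-1$ of them, and perturb $\eta$ so that every zero without sign change in this set splits in two. In either case we obtain $n$ sign changes at pairwise nonparallel values.

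Sign changes persist, and the $\eta$ with a multiple zero form a null set. So on an open set of $\eta$ there are $n$ simple zeros $t_i(\eta)$ with pairwise nonparallel values. The gradient of $t_i(\eta)$ is a nonzero multiple of $\gamma(t_i)$. Shrink the open set until every subset of these vectors has constant rank.

Suppose $\gamma(t_1),\dots,\gamma(t_k)$ is a minimal dependent subset with $3\le k\le n-1$. Then $t_2,\dots,t_k$ vary freely, $t_1$ is a function of them, and $\gamma(t_1)=\sum_{i=2}^kc_i\gamma(t_i)$ with all $c_i\ne0$. Differentiate in $t_2$ and in $t_3$. Modulo $\gamma(t_2),\dots,\gamma(t_k)$, both $\gamma'(t_2)$ and $\gamma'(t_3)$ are multiples of $\gamma'(t_1)$. This contradicts Lemma 2.3(i).

So (i) holds, and any $n-1$ of the $t_i$ vary freely. Lemma 2.3(i) now gives (ii) for generic $\eta$. □

The next proposition concerns only the germs of $h$ at three indices.

**Proposition 3.5.** *Let $n=3$ and $p=1$. Suppose $\langle\gamma_{\bar x},\bar\eta\rangle$ has simple zeros $t_0,t_1,t_2$ with properties* (i) *and* (ii) *of Lemma 3.4, and continue them as functions of $(x,\eta)$. Suppose that, for all nearby $(x,\eta)$, the level surfaces of $h_{t_0},h_{t_1},h_{t_2}$ through $x$ have a common curve, called the line of $(x,\eta)$.*

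*Then every plane containing $\bar\eta$ is tangent at $\bar x$ to a surface that locally contains the lines of $(\bar x,\eta)$ for all $\eta$ near $\bar\eta$ in that plane.*

*Proof.* **Step 1. The space of lines.** On the five-dimensional space $\mathcal P$ of nearby pairs (point, direction), put $y_i=(t_i,h(x,t_i))$ and $u=\partial_th(x,t_2)$. The vectors $\gamma_x(t_1),\gamma_x(t_2),\gamma_x'(t_2)$ are independent, so $(y_1,y_2,u)$ are coordinates on $\mathcal P$.

Each $y_i$ is constant along lines, and any two of them are coordinates on the four-dimensional space $L$ of lines. Thus $y_0=G(y_1,y_2)$, where the partial Jacobians $G_1,G_2$ are invertible.

Put $\alpha=G_1dy_1$ and $\beta=G_2dy_2$. The mixed second derivatives of $G$ give

$$
d\beta=-d\alpha=\Theta(\alpha,\beta),\qquad \Theta(\alpha,\beta)^k=\sum_{i,j}\Theta^k_{ij}\,\alpha^i\wedge\beta^j .\tag{3.1}
$$

There is a unique form $\omega=\omega_1\alpha^1+\omega_2\alpha^2$ with $\Theta(\alpha,\alpha)=\omega\wedge\alpha$.

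Call the surfaces $y_2=\text{const}$ *leaves*, and write $d_\Lambda$ for the differential along them. For $\hat\alpha=G_2^{-1}\alpha$, differentiating $\alpha=G_2\hat\alpha$ gives $d_\Lambda\hat\alpha=-\omega\wedge\hat\alpha$. We claim that

$$
d_\Lambda\omega=0.\tag{3.2}
$$

Suppose not, and pass to a product of discs where $d_\Lambda\omega$ never vanishes. We shall shrink it freely. Put $\theta=\hat\alpha^2-u\hat\alpha^1$. On no open piece of a leaf does $\theta$ have an *integrating factor*, meaning a function $\mu\ne0$, independent of $u$, with $d_\Lambda(\mu\theta)=0$. Such a factor would give $\omega=d_\Lambda\log|\mu|$.

**Step 2. Two integrals.** Fix $x$ and let $Y(t)=(t,h(x,t))$. Differentiating $G(Y(t_1),Y(t_2))=Y(t_0)$ gives

$$
G_1Y'(t_1)\parallel Y'(t_0)\parallel G_2Y'(t_2).\tag{3.3}
$$

Put $M=G_1^{-1}G_2$ and $w=Y'(t_2)=(1,u)$. By (3.3) the direction of $Mw$ does not depend on $t_2$. Therefore

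$$
\partial_t^2h(x,t_2)=C:=-\det\big(Mw,(\partial_wM)w\big)/\det M,
$$

where $\partial_w$ differentiates in $y_2$ in the direction $w$. So $C=\sum_{j=0}^3C_ju^j$, with coefficients analytic on $L$.

Write $y_2=(t,c)$ and differentiate once more:

$$
\partial_t^3h(x,t_2)=N:=C_t+uC_c+CC_u .\tag{3.4}
$$

In doing so we may keep either $t_1$ or $t_0$ fixed. Hence *(3.4) holds with the same polynomial $N$ whether $C_t$ and $C_c$ are taken along $y_1=\text{const}$ or along $y_0=\text{const}$.*

Now keep $x$ and $t_2$ fixed and vary $t_1$. We move in a leaf along $\ker\theta$, while $u,C,N$ stay constant. So $C$ and $N$ are integrals on each leaf. Write $d_\Lambda C=g\theta$, with $\deg g\le2$. By (ii), $u$ and $\partial_t^2h$ are independent functions on the level surface of $h_{t_2}$, so $g\ne0$.

This construction works in any coordinates $(t,c)$ of the $y_2$-plane, with $u,C,N$ the first three derivatives of the curve $Y$. Regard $C$ as a binary cubic in $w$. A change of coordinates multiplies it by the Jacobian determinant and adds a cubic whose coefficients depend only on $y_2$. The same determinant multiplies $\theta=\det(w,\hat\alpha)$. So the two projective roots of $g$ are well-defined directions in the $y_2$-plane.

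**Step 3. Reduction to one case.** Apply Lemma 2.4 on each leaf. By (2.2), $\delta\le3$.

If $\delta=1$, then $d_\Lambda z$ provides an integrating factor. If $\delta=3$, then $C$ and $N$ are affine in $z$, and $C_3$ is nonconstant. The coefficient of $u^5$ in $N$ is then an affine function of $C_3$, whereas it equals $3C_3^2$ by (3.4). So both cases are impossible.

Thus $\delta=2$ and $C=\pi_1(u)z+\pi_0(u)$ with $\deg\pi_1\le1$. On each leaf, one projective root of $g$ is therefore constant. The other is not, since otherwise $d_\Lambda C=g\theta$ would give an integrating factor.

After shrinking, the roots are distinct analytic functions on $L$, and by analyticity one of them depends only on $y_2$. Choose $(t,c)$ so that this direction field is $\partial_c$, that is, $u=\infty$. Then $C_3=C_3(t,c)$ and $g=\mu(u-\tau)$, and we may assume $d_\Lambda\tau\ne0$.

Apply Lemma 2.4 in these coordinates. Again $\delta=2$, and since $C_3$ is constant on leaves we may take $z=C-C_3u^3$. The integral $N-3C_3^2u^5$ has degree at most $4$. Its coefficient of $u^4$ is $\partial_cC_3+5C_3C_2$, which is affine in the leading coefficient $C_2$ of $z$. So $z^2$ does not occur in $N$, and

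$$
C_t+uC_c+CC_u=A(t,c,u)\,C+B(t,c,u).\tag{3.5}
$$

Here $A$ and $B$ are analytic, because $d_\Lambda N=A\,d_\Lambda C$.

Since $d_\Lambda C$ vanishes at $u=\tau$, we have $d_\Lambda[C(\tau)]=C_u(\tau)\,d_\Lambda\tau$. Hence $C(\tau)=\Phi(t,c,\tau)$ and $C_u(\tau)=\Phi_u(t,c,\tau)$ for an analytic function $\Phi(t,c,u)$. With $\sigma=u-\tau$, write

$$
E:=C-\Phi(t,c,u)=k\sigma^2+\varepsilon\sigma^3+O(\sigma^4),\qquad
\varepsilon=C_3-\tfrac16\Phi_{uuu}(t,c,\tau).
$$

Differentiating $C$ along a leaf gives

$$
\mu\theta=-2k\,d\tau+\sigma\,(dk-3\varepsilon\,d\tau).
$$

The two coefficients of $\theta$ are independent, so $k\ne0$ and $(t,c,\tau,k)$ are coordinates on $L$. Also $\varepsilon\not\equiv0$, since otherwise $\mu|k|^{-1/2}$ would be an integrating factor.

**Step 4. Exclusion of that case.** Along either foliation, $y_0=\text{const}$ or $y_1=\text{const}$, regard $\tau$ and $k$ as functions of $(t,c)$. Put $\lambda=\tau_c$ and $D=\partial_t+\tau\partial_c$. We show that (3.5) determines $\lambda$.

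Setting $u=\tau$ in (3.5) shows that $\Phi$ satisfies the same equation. It does so identically, because $t,c,\tau$ are independent on $L$. Subtracting gives

$$
E_t+uE_c+\Phi E_u+(\Phi_u-A)E+EE_u=0 .
$$

The coefficients of $\sigma,\sigma^2,\sigma^3$ give the first three equations below. The fourth is the $c$-derivative of the first.

$$
\begin{aligned}
D\tau&=\Phi(t,c,\tau),& Dk&=(2\lambda+a_1)k,\\
k_c&=-2k^2+3\varepsilon\lambda+a_2k+a_3,\qquad& D\lambda&=-\lambda^2+a_4\lambda+a_5 .
\end{aligned}\tag{3.6}
$$

The $a_i$ are the same for both foliations. They lie in the field $\mathbb F$ of meromorphic functions of $(t,c,\tau)$.

Apply the identity $\partial_cD=D\partial_c+\lambda\partial_c$ to $k$. It gives $2k\lambda_c=D(k_c)-(\lambda+a_1)k_c-k\,\partial_ca_1$, that is,

$$
k\lambda_c=Q:=-(3\lambda+a_1)k^2-3\varepsilon\lambda^2+Q_0,\tag{3.7}
$$

where $Q_0$ is an $\mathbb F$-linear combination of $1,k,\lambda,k\lambda$. Applying the same identity to $\lambda$ gives

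$$
W:=DQ+(\lambda-a_1-a_4)Q+k\,Q_1=0,
$$

where $Q_1\in\mathbb F[\lambda]$ has degree at most $2$.

By (3.6), $D$ defines a derivation of the polynomial ring $\mathbb F[k,\lambda]$ that does not raise the degree in $k$. So $W$ is a polynomial of degree at most $2$ in $k$. Give $k$ weight $1$ and $\lambda$ weight $2$, and mark parts of highest weight by a bar. Then

$$
\bar D=2k\lambda\,\partial_k-\lambda^2\partial_\lambda,\qquad
\bar Q=-3k^2\lambda-3\varepsilon\lambda^2,\qquad
\bar W=\bar D\bar Q+\lambda\bar Q=3\lambda^2(\varepsilon\lambda-4k^2).
$$

Thus $W$ has an irreducible factor $W_*$ with $\bar W_*=\lambda^j(\varepsilon\lambda-4k^2)$. This factor has degree $2$ in $k$, so the other factors do not contain $k$. Moreover $W_*$ does not divide $DW_*$, because

$$
\bar D(\varepsilon\lambda-4k^2)=-\lambda(\varepsilon\lambda+16k^2).
$$

Consider the polynomials that vanish when the functions $k$ and $\lambda$ on $L$ are substituted. They form a $D$-stable prime ideal containing $W$. Since $k$ is transcendental over $\mathbb F$, this ideal is generated by an irreducible factor of $W$, which cannot be $W_*$. Hence $\lambda$ is algebraic over $\mathbb F$ and depends only on $(t,c,\tau)$.

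The same is then true of $\lambda_c$. The coefficient of $k^2$ in (3.7) now gives $\lambda=-a_1/3$. By (3.6) the two foliations have the same tangent planes. This is impossible, since $(y_0,y_1)$ are coordinates on $L$. So (3.2) holds.

**Step 5. The surfaces.** Write $d\omega_i=\sum_j(P_{ij}\alpha^j+S_{ij}\beta^j)$. By (3.1) and (3.2), $P$ is symmetric. Exchanging the indices $1$ and $2$ of the $y_i$ replaces $\omega$ by $-(\omega_1\beta^1+\omega_2\beta^2)$, so $S$ is symmetric too. On $L\times\mathbb R$, with last coordinate $\nu$, consider the system

$$
\beta-\nu\alpha=0,\qquad d\nu-\nu(1+\nu)\omega=0 .
$$

Modulo $\beta-\nu\alpha$, (3.1) and these symmetries give

$$
d(\beta-\nu\alpha)\equiv-\big(d\nu-\nu(1+\nu)\omega\big)\wedge\alpha,\qquad d\omega\equiv0 .
$$

By the Frobenius theorem, the line of $(\bar x,\bar\eta)$ lies in a surface $\Sigma\subset L$ on which $\beta=\nu\alpha$, with any prescribed initial value of $\nu$.

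By (3.3), the forms $\vartheta_i=\langle\gamma_x(t_i),dx\rangle=\det(Y'(t_i),dy_i)$, $i=1,2$, are nonzero multiples of $\det(Y'(t_0),\alpha)$ and $\det(Y'(t_0),\beta)$. On the preimage of $\Sigma$ in $\mathcal P$ we thus have $\vartheta_1\ne0$ and $\vartheta_2=\nu\rho\,\vartheta_1$, for a fixed nonvanishing function $\rho$.

The projection of this three-dimensional preimage to $X$ therefore has constant rank $2$. Its image is a surface, and its fiber over $\bar x$ is an interval of tangent directions whose lines lie in that surface. As the initial value of $\nu$ varies we obtain every plane containing $\bar\eta$ except $\gamma_{\bar x}(t_1)^\perp$. For that plane, take the level surface of $h_{t_1}$. □

*Proof of Theorem 3.3.* Choose an immersed analytic curve in $T$ through the $n$ given indices and through $n$ indices with independent gradients. Lemma 3.4 provides $(\bar x,\bar\eta)$ and simple zeros $t_1,\dots,t_n$, which we continue to nearby $(x,\eta)$. By (L₀), all the $h_{t_i}$ are constant on one line through $x$ with tangent $\eta$.

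Take linear coordinates in which these directions are $\eta=(1,q)$, $q\in\mathbb R^{n-1}$. With the first coordinate as parameter, the lines solve an analytic system $q'=F(x,q)$.

**Step 1. The lines are geodesics.** Fix $(x,q)$ and put $Z(v)=F_{qqq}(v,v,v)$. Suppose a submanifold contains the lines through $x$ with directions $(1,q+sv)$ for all small $s$. Differentiating its equations twice along these lines shows that the normal component of $(0,F(x,q+sv))$ is quadratic in $s$. So $(0,Z(v))$ is tangent to the submanifold.

Let $v_i$ be nonzero multiples of $\langle\gamma_x(t_i),(0,v)\rangle$, scaled so that $\sum v_i=0$. This is their only linear relation. Applying the observation to the level set of $h_{t_i}$ gives $Z(v)_i=v_i\rho_i(v)$, with quadratic forms $\rho_i$.

Fix all but three of the $n$ equations. Proposition 3.5 applies on the resulting three-dimensional manifold and yields $Z(v)\parallel v$ there. Hence $\rho_i=\rho_j=\rho_l$ on the vectors supported in $\{i,j,l\}$.

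If $n\ge4$, then on the vectors supported in $\{1,2,3,4\}$ it follows that

$$
\rho_1-\rho_2=c_3v_3v_4,\qquad \rho_2-\rho_3=c_1v_1v_4,\qquad \rho_3-\rho_1=c_2v_2v_4 .
$$

Adding gives $c_1=c_2=c_3=0$. So $\rho_i-\rho_j$ vanishes on the vectors supported in any four indices that include $i$ and $j$. In particular it vanishes on the span of any two of the basis vectors $e_l-e_i$, and hence everywhere. Thus $Z(v)=\rho(v)v$ for every $n\ge3$.

Differentiating in $q$ gives $F_{qqqq}(w,v,v,v)\parallel v$ for all $w$. Write $F_{qqqq}(v,v,v,v)=\chi(v)v$ and differentiate in $v$. This gives $\chi(v)w\parallel v$ for all $w$, so $\chi=0$. Therefore $F$ equals $\frac16\rho(q)q$ plus a polynomial of degree at most $2$ in $q$. This is exactly the equation of the unparametrized geodesics of an analytic torsion-free connection $\Gamma$ near $\bar x$.

**Step 2. The connection is projectively flat.** For $t\in T$ near $t_1$, property (L₀) gives

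$$
\nabla^2h_t(x)(\eta,\eta)=\langle\gamma_x(t),\Gamma_x(\eta,\eta)\rangle\qquad\text{for }\eta\perp\gamma_x(t).\tag{3.8}
$$

This holds first for $\eta$ near $\bar\eta$, and then on the whole hyperplane. The substitution $\eta=|\gamma_x(t)|^2v-\langle\gamma_x(t),v\rangle\gamma_x(t)$ turns (3.8) into an analytic identity in $(x,t,v)$. So it holds for every $t\in T$, and all level sets are totally geodesic near $\bar x$.

For $\eta$ near $\bar\eta$, the operator $v\mapsto R(v,\eta)\eta$ on $\mathbb R^n/\mathbb R\eta$ therefore preserves $n$ hyperplanes in general position, so it is scalar. Thus $R(v,\eta)\eta\wedge v\wedge\eta=0$ for these $\eta$, and hence for all $\eta$.

**Step 3. Continuation over $X$.** Adding $\ell(\eta)\eta$ to $\Gamma(\eta,\eta)$, with $\ell$ linear, changes neither (3.8) nor the geodesics. Fix a complement $\mathcal G$ of these terms in the space of quadratic maps.

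At any $x\in X$, (3.8) has at most one solution in $\mathcal G$. Indeed, the difference of two solutions is parallel to $\eta$ on the open set of Lemma 2.3(ii), hence everywhere, so it has the form $\ell(\eta)\eta$.

Consequently some $\dim\mathcal G$ of the linear equations (3.8) have nonzero determinant on a ball about $x$, and they define an analytic $\Gamma$ there. If the ball meets an open set where (3.8) has a projectively flat solution, then (3.8) and the curvature identity hold on the whole ball by analyticity.

Since $X$ is connected, they hold near every point. In the coordinates of Theorem 2.2 all level sets are locally hyperplanes, which is (II). □

*Proof of Theorem 3.2.* Clearly (b) implies (a).

Assume (a). If (L) failed, $x$ would be an isolated solution of $n$ equations, by analyticity. It would be a local minimizer of $\langle\eta,\cdot\rangle$, although all $n$ gradients are orthogonal to $\eta$. So (L) holds. By Theorem 3.3, either (II) or the first half of (I) holds.

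For the second half of (I), let $\gamma_x(t)\parallel\gamma_x(s)$. By (L), $h_t$ is constant on every line through $x$ with $t_1=s$. Lemma 2.3(ii), applied to the projection of $\gamma_x$ onto $\gamma_x(s)^\perp$, shows that their tangents fill an open subset of that hyperplane. So $h_t-h_t(x)$ can have no lowest Taylor term on the level set of $h_s$, and it vanishes there near $x$. This proves (c).

Assume (c), and let $\hat x$ be locally weakly efficient. It is a local minimizer of $f=\max_i(f_i-f_i(\hat x))$ on the feasible set, and $\partial^cf(\hat x)\subseteq\operatorname{conv}\bigcup_i\partial^cf_i(\hat x)$.

In case (II), work in the chart. By (2.1) the feasible set agrees near $\hat x$ with a translate of the polyhedral cone polar to $K(\hat x)$. Hence $0\in\partial^cf(\hat x)+K(\hat x)$.

In case (I), we may suppose $K(\hat x)\ne\mathbb R^n$. The active constraints then fall into finitely many classes with parallel gradients. Near $\hat x$, each class describes a hypersurface or one closed side of it; for an infinite class, analyticity makes the neighborhood uniform. Replace each class by one constraint, which leaves $K(\hat x)$ unchanged, and apply the Fritz John rule [7, Theorem 6.1.1].

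If the multiplier of $f$ were zero, the resulting relation would have at least $n+1$ nonzero terms. Then $K(\hat x)$ would contain both signs of each gradient involved, so it would equal $\mathbb R^n$. This proves (b). □

In particular, any constraint qualification that holds for all subsystems and right-hand sides of such a family forces (I) or (II). For $p\ge2$, the interchange argument of Mairhuber [13] excludes (I). For $p=1$, both alternatives are needed.

**Example 3.6.** Let $T=(-1,1)$. The family $x_1+x_2t+x_3t^3$ on $\mathbb R^3$ satisfies (II) but not (I), as the indices $0,\pm\frac12$ show.

On a small ball about $0\in\mathbb R^n$, let

$$
h_t(x)=\sum_{i=1}^nx_it^{i-1}+e^t|x|^2 .
$$

If $\sum\eta_it^{i-1}+2e^t\langle x,\eta\rangle$ has $n$ zeros, each of its derivatives of order less than $n$ has a zero. Starting from the highest one gives $|\eta|\le c_n|x||\eta|$, so $\eta=0$. Thus (H1), (H2) and (I) hold.

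If (II) held, (3.8) would be solvable at $x=0$. Taking $\eta=(t,-1,0,\dots,0)$ would make $2e^t(1+t^2)$ a polynomial. So (II) fails.

## 4 Sufficient Optimality Conditions

We now take the objectives from the family as well.

**Theorem 4.1.** *For an analytic family satisfying* (H1) *and* (H2), *the conditions of Theorem 3.2 are equivalent to:*

(d) *In every problem* (P) *whose objectives are among the functions $\pm h_t$, every KKT point is locally weakly efficient.*

*Proof.* In the situation of (L), $x$ is a KKT point for both $h_t$ and $-h_t$ on the line. So (d) implies (L), and hence (c).

Conversely, write the KKT condition as $\sum_l\mu_l\nabla\varphi_l(\hat x)=0$, with finitely many $\mu_l>0$ and $\varphi_l=\pm h_{t_l}$. A feasible $y$ that improves all objectives satisfies $\varphi_l(y)\le\varphi_l(\hat x)$ for every $l$, and strictly for the objective terms. In case (II) this contradicts (2.1).

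In case (I), group the terms by parallel gradients. If every group sums to zero, an objective term is accompanied by a term of opposite direction. The two have the same level set, so their inequalities are incompatible near $\hat x$. Otherwise at least $n+1$ group sums are nonzero. Then the $\nabla\varphi_l(\hat x)$ positively span $\mathbb R^n$, and the inequalities force $y=\hat x$ locally. □

**Remark 4.2.** Suppose that $h_t(y)-h_t(x)$ and $\langle\gamma_x(t),\eta(x,y)\rangle$ always have the same sign, for a kernel $\eta$ independent of $t$. This covers the families that are $\eta$-pseudolinear [4] or infine [15] with a common kernel. Then (L) is immediate, so (I) or (II) holds. No regularity of the kernel is needed.

Under further assumptions the coordinates, and with them sufficiency, are global.

**Theorem 4.3.** *Assume* (H1) *and* (II), *and let $X$ be simply connected. Suppose that at each point every vector is orthogonal to some gradient, and that $\{x\in X\mid |h_t(x)|\le b(t)\ \forall t\}$ is compact for every continuous $b$.*

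*Then one analytic diffeomorphism of $X$ onto a convex open set makes all the $h_t$ pseudoaffine. In particular, the KKT points in* (d) *are globally weakly efficient.*

*Proof.* By the uniqueness in (3.8), the charts of (II) have the same geodesics, so their transition maps are projective. We use the standard developing map of a projective structure [1]. It is a local diffeomorphism $\psi:X\to S^n$ taking geodesics to great circles. By (2.1), each $h_t$ is constant or strictly monotone along each geodesic.

Fix $x$. Let $\mathcal D$ be the open star-shaped set of tangent vectors $v$ at $\psi(x)$ for which the arc $\exp(sv)$, $0\le s\le1$, lifts from $x$. Let $e(v)$ be the endpoint of the lift.

If $\mathcal D$ contained a vector $v$ of length $\pi$, then $e(v')=e(v)$ for all nearby $v'$ of that length. Some $h_t$ is constant in the direction $v$ and strictly increasing in such a direction $v'$, a contradiction. So $|v|<\pi$ on $\mathcal D$. Hence $e(\mathcal D)$ is open and $\psi$ is injective on it.

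Let $e(v_j)\to y\in X$, and assume $v_j\to v$. By monotonicity and the compactness assumption, the lifted arcs stay in one compact set. So does the lift of $\exp(sv)$ as far as it exists, and it therefore extends to $s=1$. Thus $y=e(v)$, and $e(\mathcal D)=X$.

Since $x$ was arbitrary, $\psi$ is injective, and any two points of $\psi(X)$ are joined inside it by an arc shorter than $\pi$. The cone over $\psi(X)$ is open and convex and misses $0$, so it lies in an open half-space. Central projection gives the required coordinates. The last assertion follows from (2.1). □

We end with the semi-infinite problem of Chebyshev approximation.

**Corollary 4.4.** *Let an analytic family satisfy* (H1) *and* (H2), *with $T$ bounded and $h$ continuous on $X\times\bar T$. Suppose that, for every $b\in C(\bar T)$, each strict local minimizer of $\max_t|h_t(x)-b(t)|$ is a global minimizer. Then either any $n$ pairwise nonparallel gradients are independent at every point, or* (II) *holds.*

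*Proof.* By Theorem 3.3 it suffices to prove (L₀). Suppose it fails on some line. Take an arc of the line so short that $x\mapsto h(x,\cdot)$ is injective on it, which (H1) allows. Moving the simple zero $t$ slightly makes $h_t$ nonmonotone on the arc.

So there are $x\ne y$ at which $n$ functions $h_{t_1},\dots,h_{t_n}$ agree, with independent gradients at $x$. Put $\Delta=h(y,\cdot)-h(x,\cdot)$. For generic $t_0$ we have $\Delta(t_0)\ne0$, and any $n$ of the vectors $\gamma_x(t_0),\dots,\gamma_x(t_n)$ are independent.

Choose signs $s_i$ such that the $s_i\gamma_x(t_i)$ positively span $\mathbb R^n$ and $s_0\Delta(t_0)<0$. The functions $h_{t_1},\dots,h_{t_n}$ are local coordinates, so we can move $x$ slightly to get $s_i\Delta(t_i)<0$ for all $i$.

Take a continuous $w$ with $|w|\le1$ and $w(t_i)=s_i$, such that $w\Delta<0$ wherever $w\ne0$. Let $b=h(x,\cdot)-rw$ with $r>\max|\Delta|$. The error at $x$ is $r$, and positive spanning makes $x$ a strict local minimizer. The error at $y$ is $\max|\Delta+rw|<r$, a contradiction. □
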